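# Optimal Learning of Bounded-Degree Lattices Using Path Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path query asks whether one vertex of a hidden directed acyclic graph (DAG) can reach another. Bounded-degree rooted trees can be learned with $O(n\log n)$ such queries, but one additional edge can raise the cost to $\Omega(n^2)$. We consider DAGs that are promised to be Hasse diagrams of lattices, which may have linear width and linearly many non-tree edges. We give randomized algorithms that learn every $n$-vertex lattice of maximum degree $d$ with $O(\min\{d^2n\log n,\ n^{3/2}\sqrt{d\log n}\})$ expected queries. For fixed $d\ge 2$ this is optimal, and equals the cost of sorting. An algebraic construction shows that the bound is tight up to logarithmic factors when $d\le 2^{\sqrt{\log n}}$ and when $d\ge\sqrt n$. More generally, for fixed degree $d\ge3$, transitively reduced DAGs with unique lowest common ancestors, at most $a$ roots and at most $b$ leaves have randomized query complexity $\Theta(n(\log n+a+b))$.

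## 1 Introduction

In exact learning with path queries, a learner knows the vertex set of a DAG $G=(V,E)$ and must recover $E$. The query $\mathsf{path}(u,v)$ reveals whether $G$ has a directed path from $u$ to $v$. Transitive edges do not affect any answer, so we assume that there are none. The task is then the same as sorting an unknown partial order whose Hasse diagram is $G$.

The problem arises in reconstructing phylogenies and causal networks [1]. In these applications objects merge as well as branch, so one wants to learn graphs that are far from trees. The obstacle is the *cross edges*, those outside a spanning tree. A cross edge may change only one of the $n^2$ answers, and even at constant degree it can take $\Omega(n^2)$ queries to find one [8]. Janardhanan and Reyzin [8] asked what can be done when there are several.

We show that, at fixed degree, any number of cross edges can be learned at the cost of sorting, provided that $G$ is a *lattice*. This means that it has one root, one leaf, and a unique lowest common ancestor for every pair of vertices. Grids and hypercubes are lattices. So are transitively reduced planar $st$-graphs [9], including two-terminal series-parallel graphs, and the concept hierarchies of formal concept analysis [7].

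With $n=|V|$, we use two measures of cost.

- $Q(n)$ is the number of queries.
- $R(n)$ is the number of rounds, where the queries of a round may depend only on answers from earlier rounds.

**Related Work.** Wang and Honorio [15] learned rooted trees of degree $d$ with $O(dn\log^2n)$ expected queries. Afshar *et al.* [2] obtained $O(n\log n)$ queries in $O(\log n)$ rounds for fixed $d$, and Roychoudhury and Yadav [13] obtained $O(dn\log n)$ queries for every $d$. Janardhanan and Reyzin [8] treated almost-trees, which have one cross edge.

Our starting point is the work of Afshar and Goodrich [1]. For fixed degree, they learn almost-trees of height $h$ with an optimal $O(n\log n+nh)$ queries, and multitrees with $a$ roots with $O(an\log n)$ queries. They also prove a separator theorem for all rooted DAGs and use it to learn spanning trees. We use separators in both directions: from the root to narrow down where the edges can be, and from the leaf to locate them.

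Faigle and Turán [5] introduced the sorting of partial orders. Daskalakis *et al.* [3] proved that its query complexity is $\Theta(n(w+\log n))$ for width $w$. A lattice of degree three can have width $\Omega(n)$, and we know of no earlier subquadratic bound for learning all such lattices.

The closest techniques concern orders that are already known. Munro, Sandlund and Sinnamon [12] store a lattice by cutting it into blocks and recording meets with the block headers. They also compute a meet in $O(d\log n/\log d)$ time by searching a recursive decomposition. Tao, Li and Li [14] locate a target in a known DAG using reachability questions. Our Lemma 4 is a search of this kind, and the blocks in Theorem 2 follow [12].

**Our Contributions.** Section 3 learns a recursive decomposition of $G$ before its edges are known. In a lattice, the decomposition gives each vertex $v$ a list of $O(d\log n)$ *guards*, and every child of $v$ is the meet of $v$ with a guard.

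Section 4 turns this into three randomized algorithms, each always correct on its promised class.

- Theorem 1 learns a lattice with $O(d^2n\log n)$ expected queries. For a DAG with unique lowest common ancestors, $a$ roots and $b$ leaves, it uses $O(n(d^2\log n+da+b))$.
- Theorem 2 learns a lattice with $O(n^{3/2}\sqrt{d\log n})$ expected queries, which is subquadratic whenever $d=o(n/\log n)$.
- Theorem 3 learns a fixed-degree lattice with $O(n\log^2n)$ queries in $O(\log n)$ rounds, with high probability.

Section 5 proves lower bounds. Theorem 4 shows that lattices require $\Omega(d^2n/\log d)$ queries when $d\le2^{\sqrt{\log n}}$, and $\Omega(n^{3/2}\sqrt d)$ when $d\ge\sqrt n$. For small degrees, then, the dependence on $d$ is essentially quadratic, whereas for trees it is at most linear. Between the two ranges a gap remains, of at most $n^{1/9}$ times logarithmic factors.

Theorem 5 shows that Theorem 1 is optimal in $n$, $a$ and $b$ for fixed $d\ge3$. (For trees, and for shallow almost-trees, the specialized algorithms above are better when there are many leaves.) Theorem 6 shows that uniqueness cannot be relaxed: allowing two lowest common ancestors makes the problem quadratic, even with degree three, one root and one leaf.

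## 2 Preliminaries

Throughout, $G$ is a DAG without transitive edges. The *degree* of a vertex is its number of parents plus its number of children, and is at most $d$. A *root* has no parent and a *leaf* has no child. We write $u\le v$ if $\mathsf{path}(v,u)=1$, which includes the case $u=v$. Let $D(v)=\{u:u\le v\}$ and $A(v)=\{u:u\ge v\}$. Thus $c$ is a child of $v$ exactly when $c<v$ and no vertex lies strictly between them.

Logarithms are to base two, and "with high probability" (w.h.p.) means with probability at least $1-1/n$. Our algorithms remember answers, so they never make more than $n^2$ queries.

**Definition 1 (lattice).** $G$ is a *partial lattice* if every two vertices $u,v$ with a common descendant have a greatest one, their *meet* $u\wedge v$. A *lattice* is a partial lattice with one root and one leaf.

Suppose that $z$ and $z'$ are minimal common ancestors of $u$ and $v$ in a partial lattice. Then $z\wedge z'$ is also a common ancestor, so $z=z'$. We call this vertex the *join* $u\vee v$. By symmetry, partial lattices are exactly the DAGs with unique lowest common ancestors, and the class is closed under reversing all edges.

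A set $S$ is *convex* if $u\le z\le v$ and $u,v\in S$ imply $z\in S$. A maximal vertex of any set $S$ can be found with $|S|$ queries: scan $S$, replacing the current vertex by any scanned vertex that reaches it.

**Definition 2 (split).** A *split* of a convex set $S$ is a sequence $x_1,\dots,x_m\in S$ such that the *parts*
$$S_i=(D(x_i)\cap S)\setminus(S_1\cup\dots\cup S_{i-1})$$
are nonempty and cover $S$.

Each part $S_i$ is convex and has greatest vertex $x_i$, which we call its *top*.

**Definition 3 (hierarchy).** A *hierarchy* on $S$ is obtained by splitting $S$, and then splitting the parts recursively until all are single vertices. Listing the parts of every split in order gives a linear order on $S$.

The *guards* $\Gamma(v)$ of a vertex $v$ are the tops of the parts that precede the part containing $v$, over all splits of sets containing $v$. The *cost* $\lambda$ of the hierarchy is the maximum, over $v$, of the sum of $m-1$ over these splits.

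In particular $|\Gamma(v)|\le\lambda$. A *reverse hierarchy* is a hierarchy in the reversed graph.

We use the following result of Even-Dar, Mannor and Mansour.

**Fact 1 (median elimination [4]).** Given sample access to $m$ distributions on $\{0,1\}$, one can use $O(m\varepsilon^{-2}\log(1/\delta))$ samples to find, with probability at least $1-\delta$, a distribution whose mean is within $\varepsilon$ of the largest mean.

## 3 Learning a Hierarchy

In this section $G$ is a partial lattice. We first build a hierarchy of small cost, and then show what it reveals about the edges.

**Balanced Splits.** As in the centroid method for trees [13], we split a set around a vertex and its children. Two sampling procedures propose such a vertex, and we check their proposals exactly.

**Lemma 1.** *Let $S$ be convex, with a known greatest vertex $r$ and $|S|\ge2$. With $O(d|S|)$ expected queries, one can split $S$ into at most $d+2$ parts, each of size at most $5|S|/6$.*

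*Proof.* Any $x\in S$ defines a split as follows. Compute $U=(D(x)\cap S)\setminus\{x\}$. While $U$ is nonempty, find a maximal vertex $c$ of $U$, make $D(c)\cap U$ the next part, and remove this part from $U$. Then append the part $\{x\}$. If $x\ne r$, also append $S\setminus D(x)$, whose top is $r$.

Each chosen $c$ is a child of $x$. Indeed, a vertex strictly between them would lie in $S$ by convexity, and could not have been removed while $c$ remained. So there are at most $d+2$ parts, and computing them takes $O(d|S|)$ queries.

It remains to choose $x$. Let $\mu(v)=|D(v)\cap S|/|S|$. Querying $v$ against a random vertex of $S$ gives a bit of mean $\mu(v)$. We produce two candidates, using $O(|S|)$ queries for each.

*First candidate.* Two queries give a bit of mean $\mu(v)(1-\mu(v))$. Apply Fact 1 to these bits, with $\varepsilon=1/18$ and $\delta=1/2$. Suppose that some $v\in S$ has $\mu(v)\in[1/3,2/3]$. Then, with probability at least $1/2$, the returned $x$ satisfies
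$$\mu(x)(1-\mu(x))\ge 2/9-1/18=1/6.$$
Hence $\mu(x)\in[1/6,5/6]$, and all parts of its split are small enough.

*Second candidate.* Suppose instead that every vertex of $S$ is either *heavy*, with $\mu>2/3$, or *light*, with $\mu<1/3$. Two heavy vertices share more than $|S|/3$ descendants in $S$. Their meet lies in $S$ by convexity, and is therefore heavy. Since $r$ is heavy, there is a least heavy vertex $x^*$. Its proper descendants in $S$ are light, so its split is as required.

To find $x^*$, run a knockout tournament with increasing accuracy, as in [6]. In round $j$, classify both players of each match by the majority of $90j+1$ fresh samples. A player classified as heavy beats one classified as light. If both are classified as heavy and they are comparable, the descendant wins. Other matches are decided arbitrarily.

By Hoeffding's inequality, a classification in round $j$ errs with probability at most $e^{-5j}$. So $x^*$ wins with probability at least $1-\sum_{j\ge1}2e^{-5j}>1/2$. The tournament uses $O(\sum_j j|S|/2^j)=O(|S|)$ queries.

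Compute the splits of both candidates, and repeat until one is as required. In either case an attempt succeeds with probability at least $1/2$. ∎

**Lemma 2.** *On a convex set with a greatest vertex, a hierarchy of cost $O(d\log n)$ can be built with $O(dn\log n)$ expected queries. If $G$ has $a$ roots, a hierarchy on $V$ of cost at most $a+O(d\log n)$ can be built with $O(an+dn\log n)$ expected queries.*

*Proof.* Apply Lemma 1 recursively. There are $O(\log n)$ levels, and the sets at each level are disjoint. This gives the first statement.

For the second, repeatedly find a maximal remaining vertex and remove its remaining descendants as a part. The remaining set is closed under ancestors, so each chosen vertex is a root of $G$. This splits $V$ into $a$ parts using $O(an)$ queries. Apply the recursion to these disjoint parts. ∎

**Using a Hierarchy.** The next lemma reduces learning the edges to computing a few meets per vertex.

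**Lemma 3.** *In a hierarchy on a convex set $S$, every vertex comes after its proper descendants in $S$. If $S=V$, then every child of a vertex $v$ equals $v\wedge x$ for some $x\in\Gamma(v)$.*

*Proof.* Let $u<v$ be in $S$, and consider the split that separates them. If $v\in S_i$, then $u\in D(x_i)$, so $u$ lies in an earlier part $S_j$. This proves the first statement.

The top $x=x_j$ is a guard of $v$, with $u\le x$ and $v\not\le x$. Therefore $u\le v\wedge x<v$. If $u$ is a child of $v$, then $u=v\wedge x$. ∎

**Lemma 4.** *Suppose that a hierarchy of cost $\lambda$ on $S$ is given. Let $T\subseteq S$ be nonempty and closed under ancestors within $S$. A minimal vertex of $T$ can be found with at most $\lambda$ tests of membership in $T$.*

*Proof.* A part meets $T$ exactly when its top belongs to $T$. At each split, enter the first part that meets $T$. This takes at most $m-1$ tests, since the last top need not be tested. The search ends at the first vertex of $T$ in the linear order, which is minimal by Lemma 3. ∎

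In a lattice, taking $T=A(u)\cap A(v)$ computes $u\vee v$ with at most $2\lambda$ queries. Symmetrically, a reverse hierarchy finds a maximal vertex of any nonempty set closed under descendants, and so computes meets.

## 4 Learning Lattices

**Small Degree.** Computing each meet in Lemma 3 by a separate search would cost $O(d^2\log^2n)$ queries per vertex. We save a logarithm by predicting meets from the children found so far. A correct prediction is confirmed with $d$ queries, and an incorrect one leads to a new child.

Our method, **learn-lattice**, builds the hierarchy of Lemma 2 and processes the vertices in its order. When it reaches $v$, let $H$ be the set of earlier vertices. By Lemma 3, $H$ is closed under descendants and contains all proper descendants of $v$. It also contains $\Gamma(v)$. By induction, all edges within $H$ are known.

The subroutine **climb**$(y)$ takes a proper descendant $y$ of $v$ and returns a child of $v$ in $A(y)$. The set $S=A(y)\cap H$ is convex and has least vertex $y$. Since its order is known, Lemma 2 builds a reverse hierarchy on $S$ without any queries. Lemma 4 then finds a maximal vertex of $S\cap D(v)$ with $O(d\log n)$ queries. This vertex is a child of $v$, because anything strictly between it and $v$ would also belong to $S\cap D(v)$.

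Let $K$ denote the union of $D(c)$ over the children $c$ of $v$ found so far. It starts empty and is updated after each climb. We process $v$ as follows.

1. For each leaf $y\in H$ that is not yet in $K$, query $\mathsf{path}(v,y)$. If the answer is $1$, call **climb**$(y)$.
2. For each $x\in\Gamma(v)$ with $K\cap D(x)\ne\emptyset$:
   - (a) Choose a maximal vertex $m$ of $K\cap D(x)$.
   - (b) Query $\mathsf{path}(v,y)$ for every parent $y$ of $m$ in $D(x)$.
   - (c) If some answer is $1$, call **climb**$(y)$ for one such $y$ and return to (a). Otherwise go on to the next guard.

**Theorem 1.** *A partial lattice of degree at most $d$, with $a$ roots and $b$ leaves, can be learned with $O(n(d^2\log n+da+b))$ expected path queries. In particular, a lattice can be learned with $O(d^2n\log n)$ expected queries. The algorithm is always correct and need not know $d$, $a$ or $b$.*

*Proof.* Consider the processing of $v$. After Step 1, $K$ contains every leaf strictly below $v$. Suppose that $v$ and a guard $x$ have a common descendant. Then they have a common leaf, so Step 2 does not skip $x$.

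The vertex $m$ chosen in (a) satisfies $m\le v\wedge x$. If the inequality is strict, the last edge of a path from $v\wedge x$ to $m$ supplies a parent of $m$ in $D(v)\cap D(x)$, and (b) finds it. So we leave $x$ only when $m=v\wedge x$, and this meet is then in $K$.

By Lemma 3, every child of $v$ ends up in $K$. Distinct children are incomparable, so every child has been found.

Each climb starts at a vertex outside $K$. In Step 2 this follows from the maximality of $m$. Hence each climb returns a new child, and there are at most $d$ climbs, costing $O(d^2\log n)$ queries in total. Apart from climbs, Step 1 makes at most $b$ queries and Step 2 makes at most $d(\lambda+d)$.

Since $\lambda\le a+O(d\log n)$, summing over $v$ and adding the cost of Lemma 2 proves the bound. ∎

**Large Degree.** When $d$ is large, we cut the lattice into a few blocks, inside which all vertices but one have few ancestors. Joins reveal the edges between blocks. Within a block, most answers follow from earlier ones.

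**Theorem 2.** *A lattice of degree at most $d$ can be learned with $O(n^{3/2}\sqrt{d\log n})$ expected path queries. The algorithm is always correct and need not know $d$.*

*Proof.* Build a hierarchy on $V$ of cost $\lambda=O(d\log n)$, and put $k=\sqrt{n\lambda}$. Every hierarchy on $V$ has $\log n\le\lambda<n$.

*Forming blocks.* Start with $W=V$ and scan the vertices in reverse order, so that ancestors come first. At $v$, draw $M=\lceil18(n/k)\ln n\rceil$ fresh random vertices of $V$ and test which lie in $A(v)\cap W$. If at least $Mk/n$ do, or if $v$ is the leaf, make $v$ a *header*. In that case compute the block $A(v)\cap W$ with $n$ queries and remove it from $W$.

The blocks form a split of the reversed graph. Each is convex and has its header as its least vertex. By Chernoff and union bounds, the following hold with probability at least $1-n^{-2}$:

- every block except the last has at least $k/2$ vertices, so there are at most $3n/k$ blocks;
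- every non-header had fewer than $2k$ ancestors in $W$ when it was scanned, and so has fewer than $2k$ ancestors in its block.

We count queries under this event. Its failure adds $O(1)$ to the expectation and does not affect correctness. Forming the blocks costs $O(nM+n^2/k)=O(nk)$ queries.

*Edges between blocks.* Compute $c\vee h$ for every vertex $c$ and every header $h$. By Lemma 4, this costs at most $2\lambda n\cdot3n/k=6nk$ queries.

Let $(v,c)$ be an edge between different blocks. The block of $v$ was removed first, so its header $h$ satisfies $h\le v$ and $h\not\le c$. Thus $c<c\vee h\le v$, which forces $c\vee h=v$.

*Edges within a block.* Let $B$ be a block with header $h$. Process its vertices $v$ in the order of the hierarchy. To determine $D(v)\cap B$, go through the earlier vertices $y\in B$ in that same order. We know that $h\le v$. Any other $y$ has a child in $B$ by convexity, and its children in $B$ are already known. There are three cases.

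- If one of these children is not in $D(v)$, then $y\notin D(v)$.
- If there are at least two and all are in $D(v)$, then $y\in D(v)$, because $y$ is the join of any two of its children.
- If there is exactly one, say $q$, and $q\in D(v)$, then we query $\mathsf{path}(v,y)$.

In the last case $v\in A(q)\cap B$. So $y$ is queried fewer than $2k$ times unless $q=h$. There are at most $d$ parents of $h$, and each is queried at most $|B|$ times. Over all blocks, this is at most $2kn+dn$ queries.

All relations found are true, and they include every edge, so their transitive reduction is $G$. The expected cost is $O(n^{3/2}\sqrt{d\log n}+dn\log n)$. The first term dominates when $d\log n\le n$. Otherwise the trivial bound $n^2$ already gives the theorem. ∎

**Parallel Learning.** With both a hierarchy and a reverse hierarchy, all the meets in Lemma 3 can be computed at once.

**Theorem 3.** *Given $d$, a lattice of degree at most $d$ can be learned with $Q(n)\in O(d^2n\log^2n)$ and $R(n)\in O(d\log n)$ w.h.p.*

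*Proof.* We use two-part splits, following the separator argument of [1]. Let $S$ be convex with a greatest vertex and $|S|\ge2$, and define $\mu$ as in Lemma 1. Choose a minimal $z\in S$ with $\mu(z)>1/2$. It has at least $\lfloor|S|/2\rfloor\ge|S|/3$ proper descendants in $S$. So one of its children in $S$ has $\mu\in[1/(3d),1/2]$.

In one round, estimate $\mu$ for all vertices of $S$, using $O(d\log n)$ samples each. Choose a vertex $s$ whose estimate lies in $[1/(4d),2/3]$. By Chernoff bounds, with probability at least $1-n^{-3}$, such a vertex exists and satisfies $\mu(s)\in[1/(8d),3/4]$. In a second round, compute the parts $D(s)\cap S$ and $S\setminus D(s)$. Retry if the choice failed.

Treat all sets of a level in parallel. W.h.p. this builds a hierarchy of cost $O(d\log n)$ within the stated bounds. The top of the last part of a split is never a guard and is never tested, so we need not identify it. Build a reverse hierarchy in the same way.

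Finally, use the reverse hierarchy to compute $v\wedge x$ for all $v$ and all $x\in\Gamma(v)$ in parallel. These are $O(dn\log n)$ searches of $O(d\log n)$ queries each. By Lemma 3, the transitive reduction of the pairs $(v,v\wedge x)$ is $G$. ∎

## 5 Lower Bounds

The bounds in this section concern the worst-case expected number of queries of any algorithm that is correct with probability at least $2/3$.

Call a query a *needle* of $G$, relative to a class of graphs, if changing its answer and no other gives another graph in the class. Until the query is asked, an algorithm behaves identically on the two graphs. To distinguish them, it must ask that query on input $G$ with probability at least $1/3$. So a graph with $m$ needles forces $m/3$ expected queries.

**Lattices with Many Edges.** We first construct a lattice whose average degree is close to its maximum degree. Projective planes give the classical dense lattices [10], but there the average degree is only about the square root of the degree of the root. We overcome this by imposing $t^2$ point-line incidence equations together. Equations of this form are familiar from algebraically defined graphs [11].

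Fix a prime power $r$ and an integer $t\ge1$, and put
$$\Delta=t\,r^{t+1},\qquad N=r^{t(t+1)}.$$

**Lemma 5.** *There is a lattice $L$ with at most $9N$ vertices and degree at most $2\Delta$ that contains disjoint sets $\mathcal P,\mathcal Q$ of size $N$ with the following property. Exactly $Nr^t$ pairs $(p,q)\in\mathcal P\times\mathcal Q$ satisfy $p>q$, and all of them are edges.*

*Proof.* Let $\mathbb F$ be the field of order $r$. Take two copies of $[t]\times\mathbb F\times\mathbb F^t$, whose elements we call *rows* and *columns*. The first coordinate of a triple is its *index* and the second is its *slope*. A row $(i,u,x)$ and a column $(j,v,y)$ are *incident* if
$$x_j+y_i=uv.$$

A *concept* is a pair $(\mathcal R,\mathcal C)$ in which $\mathcal R$ is the set of rows incident to all of $\mathcal C$, and $\mathcal C$ is the set of columns incident to all of $\mathcal R$. Ordered by inclusion of their column sets, the concepts form a lattice $L$, in which meets intersect column sets [7].

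A parent of $(\mathcal R,\mathcal C)$ is the least concept containing $\mathcal C$ and some one further column. There are $\Delta$ columns, so there are at most $\Delta$ parents. Symmetrically, there are at most $\Delta$ children.

*Counting concepts.* At most two concepts have an empty side. Consider any other. Call it *row-thin* if its rows of equal index have equal slope, and define *column-thin* likewise.

Suppose that it contains rows $(i,u,x)$ and $(i,u',x')$ with $u\ne u'$. Every one of its columns $(j,v,y)$ then satisfies $x_j-x'_j=(u-u')v$, so $j$ determines $v$. Thus the concept is row-thin or column-thin.

Take a row-thin concept, and let $J\ne\emptyset$ be the set of indices of its columns. Its rows of index $i$, if there are any, agree on $u$. By incidence they also agree on $x_j$ for every $j\in J$. These values and $J$ determine $\mathcal C$: it consists of the columns with index in $J$ that satisfy the resulting equations. So the number of row-thin concepts is at most
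$$\sum_{\emptyset\ne J\subseteq[t]}\bigl(1+r^{|J|+1}\bigr)^t .$$

The term $J=[t]$ is $N(1+r^{-t-1})^t\le2N$. If $|J|=t-\ell$ with $1\le\ell<t$, then
$$1+r^{|J|+1}\le\tfrac54\,r^{t+1-\ell}\le(5/8)^\ell r^{t+1}.$$
Since $t(5/8)^t\le1$, these terms sum to at most
$$N\bigl((1+(5/8)^t)^t-1\bigr)\le(e-1)N.$$
So there are at most $4N$ row-thin concepts. The same holds for column-thin concepts, giving $|L|\le8N+2\le9N$.

*The sets $\mathcal P$ and $\mathcal Q$.* For $u\in\mathbb F^t$ and $X\in\mathbb F^{t\times t}$, consider the $t$ rows $(i,u_i,X_{i\cdot})$. For each index $j$ and slope $v$, exactly one column is incident to all of them, namely the one with $y_i=u_iv-X_{ij}$. Taking $v=0$ and $v=1$ shows that no other row is incident to all these columns. We obtain a concept $p(u,X)$ with $t$ rows and $tr$ columns.

Symmetrically, for $v\in\mathbb F^t$ and $Y\in\mathbb F^{t\times t}$, the $t$ columns $(j,v_j,Y_{\cdot j})$ form a concept $q(v,Y)$, which has one row for each index and slope. Let $\mathcal P$ and $\mathcal Q$ be these two families. Then
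$$p(u,X)>q(v,Y)\iff X+Y=uv^{\mathsf T},$$
which holds for exactly $Nr^t$ pairs.

Suppose that $p\ge z\ge q$ for such a pair. The rows of $z$ include those of $p$ and are among those of $q$. If $z$ is row-thin, it therefore equals $p$. Likewise, if $z$ is column-thin, it equals $q$. So $(p,q)$ is an edge. ∎

**From Edges to Needles.** We now expand the vertices of $\mathcal P\cup\mathcal Q$, so that each edge between the two sets gives many needles.

**Lemma 6.** *Let $f\ge6$ be an integer and let $n\ge4Nf$. Among $n$-vertex lattices of degree at most $2\Delta+f+1$, there is one with at least $nr^tf/8$ needles.*

*Proof.* Replace each $z\in\mathcal P\cup\mathcal Q$ by a *fiber* consisting of a top $z^+$, a bottom $z^-$, and $f$ incomparable vertices $z^1,\dots,z^f$ between them. Every other vertex of $L$ is a fiber by itself. Each fiber is a lattice.

Call a pair $z>y$ of $L$ *special* if $z\in\mathcal P$ and $y\in\mathcal Q$. For a non-special pair $z>y$, put the whole fiber of $z$ above the whole fiber of $y$. For a special pair, put only $z^+$ above the whole fiber of $y$, and $y^-$ below the whole fiber of $z$. Optionally, add one further relation $p^i>q^j$ for one special pair $(p,q)$. We show that the result is a lattice, with or without this relation.

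The relation between two fibers is preserved by raising the upper vertex or lowering the lower vertex within its fiber. Also, if $z>y>y'$, then $(z,y')$ is not an edge of $L$, and so is not special. These two facts give transitivity.

Let $s$ lie in the fiber of $z$, and let $y\le z$. By construction, the descendants of $s$ in the fiber of $y$ have a greatest member, which we denote by $s|_y$. Symmetrically, a vertex in the fiber of $y$ has a least ancestor in the fiber of $z$. Moreover,
$$\text{if } c\le s \text{ and } c \text{ lies in the fiber of some } y'\le y,\ \text{ then } c\le s|_y. \tag{1}$$
This is immediate if $y=z$, if $y=y'$, or if $(y,y')$ is not special. In the remaining case $y\in\mathcal P$, so $(z,y)$ is not special and $s|_y=y^+\ge c$.

Now let $s$ and $s'$ lie in the fibers of $z$ and $z'$, and put $y=z\wedge z'$. Let $m$ be the meet of $s|_y$ and $s'|_y$ within the fiber of $y$. By (1), any common descendant $c$ of $s$ and $s'$ is below both $s|_y$ and $s'|_y$. So is the least ancestor of $c$ in that fiber, and hence $c\le m$. Thus $m=s\wedge s'$. There is also a greatest vertex, so we have a lattice.

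By (1), an edge between different fibers lies over an edge of $L$. A vertex has at most one neighbor in any other fiber, and at most $f$ in its own. So the degree is at most $2\Delta+f$. There are at most $9N+2N(f+1)\le4Nf$ vertices. Each of the $Nr^tf^2$ choices of the optional relation changes exactly one answer.

Finally, stack $\lfloor n/(4Nf)\rfloor\ge n/(8Nf)$ copies without the optional relation, joining the leaf of each to the root of the next. Append a path to reach $n$ vertices. This preserves the lattice property and all needles, and raises the degree by at most one. ∎

**Theorem 4.** *Let $2\le d\le n$. Learning $n$-vertex lattices of degree at most $d$ requires*

1. *$\Omega(n\log n)$ queries;*
2. *$\Omega(d^2n/\log d)$ queries, if $d\le2^{\sqrt{\log n}}$;*
3. *$\Omega\bigl(dn\cdot\min\{d^t,n/d\}^{1/(t+1)}\bigr)$ queries, for every fixed integer $t\ge1$.*

*Proof.* A directed path is a lattice, so (1) is the lower bound for sorting. It also implies (2) and (3) when $d$ is bounded by a constant.

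For (2), let $d\ge24$. Take $r=2$, $f=\lfloor d/4\rfloor$, and the largest $t$ with $\Delta\le d/4$. Then $t+1\le\log d$ and $2^t=\Omega(d/\log d)$. Also $2\Delta+f+1\le d$ and
$$4Nf\le d^{t+1}\le d^{\log d}\le n.$$
Lemma 6 gives $\Omega(d^2n/\log d)$ needles.

For (3), let $C=4\cdot2^{t(t+1)}$ and $d\ge6C$, and take $f=\lfloor d/C\rfloor$. Let $r$ be the largest power of two for which $\Delta\le d/4$ and $4Nf\le n$. Both conditions hold for $r=2$. By maximality,
$$r^t=\Omega\bigl(\min\{d^t,n/d\}^{1/(t+1)}\bigr),$$
with a constant depending only on $t$. Again $2\Delta+f+1\le d$, and Lemma 6 applies. ∎

With $t=1$, part (3) gives $\Omega(n^{3/2}\sqrt d)$ for $d\ge\sqrt n$, matching Theorem 2 within a factor $O(\sqrt{\log n})$. Now take $t=2$ and ignore logarithms. The bound is then within a factor $d^{1/3}$ of Theorem 1 when $d\le n^{1/3}$, and within $(n/d)^{1/6}$ of Theorem 2 otherwise. Both factors are at most $n^{1/9}$.

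**Many Roots or Leaves.** The terms in $a$ and $b$ in Theorem 1 are also necessary.

**Theorem 5.** *For fixed $d\ge3$ and $1\le a,b\le n$, the query complexity of learning partial lattices of degree at most $d$, with at most $a$ roots and at most $b$ leaves, is $\Theta(n(\log n+a+b))$.*

*Proof.* By Theorems 1 and 4 and by reversal, it suffices to prove a lower bound of $\Omega(nb)$ with one root. We may assume that $15\le b\le n/5$. Put $\ell=\lfloor(n-2b)/(3b)\rfloor\ge1$ and $k=b\ell=\Omega(n)$.

Take $b$ paths $c_{j,0}\to\dots\to c_{j,\ell}$, and a binary out-tree whose leaves are the vertices $c_{j,0}$. Above its root, attach a path of $k$ vertices, the *spine*. Give each spine vertex a new child of its own, and name these children $v_{i,h}$, for $i\in[b]$ and $h\in[\ell]$. For hidden permutations $\pi_1,\dots,\pi_\ell$ of $[b]$, add the edges $v_{i,h}\to c_{\pi_h(i),h}$. Extend the spine upward to reach $n$ vertices.

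The graph has degree three, one root, $b$ leaves and no transitive edges. If two incomparable vertices have a common descendant, one of them is some $v_{i,h}$, whose proper descendants form a path. So the graph is a partial lattice.

Every query whose answer depends on the permutations is a test of the form "$\pi_h(i)=j$", and exactly $k$ distinct tests are positive. A deterministic algorithm making at most $q\ge k$ queries therefore has at most $\sum_{s\le k}\binom qs\le(eq/k)^k$ outputs. There are $(b!)^\ell\ge(b/e)^k$ inputs, so succeeding on half of them requires $q\ge kb/(2e^2)>k$.

An algorithm with expected cost $Q$, stopped after $\max\{k,6Q\}$ queries, succeeds with probability at least $1/2$. Fixing its random choices gives $Q=\Omega(kb)=\Omega(nb)$. ∎

**One Additional Edge.** Our last bound adapts the caterpillar of [8] to graphs with a single leaf.

**Theorem 6.** *Consider DAGs of degree at most three, with one root and one leaf, in which every two vertices have at most two lowest common ancestors. Learning such a DAG requires $\Omega(n^2)$ queries, and so does deciding whether it is a lattice.*

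*Proof.* Let $m=\lfloor n/3\rfloor$. Take paths $s_1\to\dots\to s_m$ and $w_1\to\dots\to w_m$, and connect them by paths $s_i\to x_i\to w_i$. Append any remaining vertices as a path below $w_m$. In every incomparable pair, one vertex has proper descendants that form a path. So this graph is a lattice.

For $j\ge i+2$, add the edge $x_i\to x_j$. All proper ancestors of $x_i$ already reach $x_j$, and $x_i$ already reaches all proper descendants of $x_j$. So exactly one answer changes. No edge becomes transitive, and the degree is still at most three.

Only $A(x_j)$ changes, and it gains only $x_i$. Hence every pair has at most two lowest common ancestors. The new graph is not a lattice, because $x_j$ and $w_{i+1}$ are distinct maximal common descendants of $x_i$ and $s_{i+1}$. The original graph thus has $\binom{m-1}{2}$ needles, each of which also changes whether it is a lattice. ∎

## References

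1. Afshar, R., Goodrich, M.T.: Exact learning of multitrees and almost-trees using path queries. arXiv:2208.04216 (2022)
2. Afshar, R., Goodrich, M.T., Matias, P., Osegueda, M.C.: Reconstructing biological and digital phylogenetic trees in parallel. In: ESA (2020)
3. Daskalakis, C., Karp, R.M., Mossel, E., Riesenfeld, S., Verbin, E.: Sorting and selection in posets. SIAM J. Comput. 40(3), 597–622 (2011)
4. Even-Dar, E., Mannor, S., Mansour, Y.: Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. J. Mach. Learn. Res. 7, 1079–1105 (2006)
5. Faigle, U., Turán, G.: Sorting and recognition problems for ordered sets. SIAM J. Comput. 17(1), 100–113 (1988)
6. Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM J. Comput. 23(5), 1001–1018 (1994)
7. Ganter, B., Wille, R.: Formal Concept Analysis: Mathematical Foundations. Springer (1999)
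8. Janardhanan, M.V., Reyzin, L.: On learning a hidden directed graph with path queries. arXiv:2002.11541 (2020)
9. Kelly, D., Rival, I.: Planar lattices. Canad. J. Math. 27, 636–665 (1975)
10. Klotz, W., Lucht, L.: Endliche Verbände. J. Reine Angew. Math. 247, 58–68 (1971)
11. Lazebnik, F., Woldar, A.J.: General properties of some families of graphs defined by systems of equations. J. Graph Theory 38, 65–86 (2001)
12. Munro, J.I., Sandlund, B., Sinnamon, C.: Space-efficient data structures for lattices. In: SWAT (2020)
13. Roychoudhury, J., Yadav, J.: Efficient algorithms for sorting in trees. arXiv:2205.15912 (2022)
14. Tao, Y., Li, Y., Li, G.: Interactive graph search. In: SIGMOD (2019)
15. Wang, Z., Honorio, J.: Reconstructing a bounded-degree directed tree using path queries. In: Allerton, pp. 506–513 (2019)
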